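# TellTail: NP-Completeness on Simple Graphs and the Optimal Gap Exponent for Sublinear Penalties

Claude

*Autonomous unpublished manuscript*

## Gap Version of TellTail

Let $G$ be a simple graph with node set $V$, $n\ge6$ nodes, $m\ge1$ edges, adjacency matrix $A$ and degree vector $d$. Let $B=A-dd^T/(2m)$ and $s=\lfloor n/2\rfloor$. For $S\subseteq V$, let $e(S)$ be the number of edges inside $S$ and $d(S)$ the sum of its degrees. Following (Hooi et al. 2020), define:

$$\tilde e(S)=e(S)-\frac{d(S)^2}{4m},\qquad \mathrm{TellTail}(S)=\frac{\tilde e(S)-\mu_0|S|^\alpha}{|S|^\beta}\quad(S\neq\emptyset).$$

The coefficient $\mu_0$ is the estimator in Eq. (10) of their supplement:

$$\mu_0=s^{-\alpha}\left(\mathbb E Y+z\sqrt{\operatorname{Var}Y}\right),\tag{1}$$

where $Y$ is the sum of $B_{ij}$ over the pairs $i<j$ in a uniformly random set of $s$ nodes. The parameters $\alpha>0$, $\beta\ge0$ and $z\ge0$ are fixed throughout. Write $\mathrm{OPT}(G)=\max_{S\ne\emptyset}\mathrm{TellTail}(S)$.

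**Problem 1 (TellTailProb).** Decide whether $\mathrm{OPT}(G)>0$.

Theorem 3 of (Hooi et al. 2020) states that this problem is NP-complete. Its proof adds isolated nodes to an instance of the positive modularity problem, which asks whether $\tilde e(S)>0$ for some $S$. The hardness of that problem comes from (Dinh, Li, and Thai 2015), whose reductions use either edge weights or parallel edges. The argument therefore does not cover simple graphs or connected graphs.

For simple graphs, maximizing modularity is NP-hard (Brandes et al. 2007) and APX-hard (DasGupta and Desai 2013), but these results do not concern the threshold zero. DasGupta and Desai identify graphs of modularity zero or near zero as an obstacle to approximation, and (McDiarmid and Skerman 2026) study their structure.

These results leave open whether the problem becomes easy when the best score is large. We measure this as follows.

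**Problem 2 (Gap-TellTail($g$)).** Given that either $\mathrm{OPT}(G)\le0$ or $\mathrm{OPT}(G)\ge g(n)$, decide which holds.

We prove the following, for every fixed $\eta>0$.

- **Theorem 1.** For $\alpha<1$, the gap $n^{1-\beta/2-\eta}$ is NP-hard, even on connected simple graphs with at most $(1+\eta)n$ edges.
- **Theorem 2.** For $\beta<2$, the gap $C(n\log n)^{1-\beta/2}$ is decidable in polynomial time, for a suitable constant $C$.
- **Theorem 3.** For every $\alpha>0$, the gap $n^{1-3\beta/4-\eta}$ is NP-hard on connected simple graphs, with no-instances of modularity zero. For rational $\alpha$ and $z$, TellTailProb is NP-complete on these graphs.
- **Theorem 4.** A no-instance without isolated nodes must have a node of degree $\Omega(n)$.

Thus, unless P = NP, **the optimal gap exponent is exactly $1-\beta/2$ for all $0<\alpha<1$ and $0\le\beta<2$**. For $\alpha\ge1$ and $0<\beta<2$ we do not determine the exponent. We show that it lies between $1-3\beta/4$ and $1-\beta/2$.

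**Notation.** We write $\mathbf 1_S$ for the indicator vector of $S$, $J$ for the all-ones matrix, and $\|\cdot\|$ for the Euclidean or operator norm. For a matrix or vector, a subscript set, as in $J_U$ or $y_U$, denotes restriction to that set, extended by zeros where needed. Logarithms are base 2. Since $B\mathbf 1=0$, we have for every real $p$:

$$2\tilde e(S)=(\mathbf 1_S-p\mathbf 1)^TB(\mathbf 1_S-p\mathbf 1),\qquad \tilde e(S)=\tilde e(V\setminus S).\tag{2}$$

## TellTail: Bounds on $\mu_0$

Let $\kappa=\sum_i d_i^2/(2m)$, so that $B$ has trace $-\kappa$. By Cauchy–Schwarz, $\kappa\ge 2m/n$. Also, $\kappa$ is at most the maximum degree, so $\kappa<n$. Let $c_0=\lceil3^\alpha(1+2z)\rceil$.

**Lemma 1.** For every $S\subseteq V$:

$$\frac{\kappa}{16}\left(\frac{|S|}{n}\right)^\alpha\le\mu_0|S|^\alpha\le c_0\sqrt{\kappa n}\left(\frac{|S|}{n}\right)^\alpha\le c_0n\left(\frac{|S|}{n}\right)^\alpha.$$

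*Proof.* We use the moment formulas of (Hooi et al. 2020). Let $p_r$ be the probability that $r$ given nodes all lie in the random set, and put

$$S_1=\sum_{i<j}B_{ij},\qquad S_2=\sum_{i<j}B_{ij}^2,\qquad S_3=\sum_i\Big(\sum_{j\ne i}B_{ij}\Big)^2.$$

Grouping the terms of $Y^2$ by the number of nodes they involve gives

$$\begin{aligned}\mathbb EY&=p_2S_1,\\ \mathbb EY^2&=p_2S_2+p_3(S_3-2S_2)+p_4(S_1^2+S_2-S_3).\end{aligned}\tag{3}$$

From $B\mathbf 1=0$ we get $S_1=\kappa/2$ and $S_3=\sum_iB_{ii}^2\le\kappa^2$. From $B_{ij}^2\le A_{ij}+(d_id_j/2m)^2$ we get $S_2\le m+\kappa^2/2$. Hence

$$\operatorname{Var}Y\le2S_2+S_3+S_1^2\le2m+\tfrac94\kappa^2\le4\kappa n.$$

For $n\ge6$ we have $p_2=s(s-1)/(n(n-1))\ge1/8$. Therefore $\kappa/16\le\mu_0s^\alpha\le(1+2z)\sqrt{\kappa n}$. The lemma follows from $n/3\le s\le n$. ∎

## Encoding Cliques

Both reductions start from Clique (Karp 1972): given a graph $F$ on $k$ nodes and an integer $2\le w<k$, does $F$ contain $K_{w+1}$?

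We may assume that $w$ is prime. To arrange this, take a prime $w'\in[w,2w]$ and add $w'-w$ nodes, each adjacent to all other nodes. This raises the clique number by exactly $w'-w$ and at most doubles $k$. We may also assume that $k$ exceeds any given constant.

For an integer $L\ge1$, form $F[L]$ by replacing each node of $F$ with an independent set of size $L$, and each edge with a complete bipartite graph. Let $U$ be its node set, so $|U|=kL$. Define

$$W=A_{F[L]}-(1-1/w)J_U,$$

where $A_{F[L]}$ is its adjacency matrix. All entries of $W$ lie in $[-1,1]$. The next lemma is a discrete form of the classical encoding of the clique number by a quadratic form (Motzkin and Straus 1965).

**Lemma 2.** If $F$ has no $K_{w+1}$, then $\mathbf 1_T^TW\mathbf 1_T\le0$ for every $T\subseteq U$. Otherwise, some $T^*\subseteq U$ has $\mathbf 1_{T^*}^TW\mathbf 1_{T^*}\ge L^2$.

*Proof.* Note that $\mathbf 1_T^TW\mathbf 1_T=2e(T)-(1-1/w)|T|^2$. In the first case $F[L]$ is $K_{w+1}$-free. By (Turán 1941), a $K_{w+1}$-free graph on $t$ nodes has at most $(1-1/w)t^2/2$ edges, which gives the claim. In the second case, let $T^*$ be the union of the $w+1$ independent sets that replace a clique. Its value is

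$$w(w+1)L^2-(1-1/w)(w+1)^2L^2=(1+1/w)L^2.\qquad∎$$

## Proof of Sharp Hardness (Theorem 1)

**Theorem 1 (Sharp Hardness).** Fix $0<\alpha<1$, $\beta\ge0$, $z\ge0$ and $\eta>0$. On connected simple graphs with $m\le(1+\eta)n$:

1. Gap-TellTail($n^{1-\beta/2-\eta}$) is NP-hard.
2. Under the Exponential Time Hypothesis (ETH), Gap-TellTail($n^{1-\beta/2}/\log^3n$) has no polynomial-time algorithm.

We attach $F[L]$ to the leaves of a large star, tuning the degrees so that $B_U=W$. A clique then gives a set of at most $\sqrt n$ nodes with nearly linear adjusted mass. The attachments create other sets of positive adjusted mass, but the center of the star makes $\mu_0$ large enough to cancel them.

*Proof.* Fix an integer $c\ge1+1/\eta$ with $c^{1-\alpha}>64$. In particular, $c>64$. Let $L$ be any multiple of $w-1$ with

$$L^\alpha\ge16c_0c^2k^2.\tag{4}$$

Put $D=2ckL$ and $m=wD^2/(2(w-1))$. Then $m$ is an integer, and

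$$\frac{D^2}{2m}=1-\frac1w,\qquad \frac{D^2}{2}\le m\le D^2.\tag{5}$$

Start with $F[L]$. Attach new pendant nodes to each $v\in U$ until $v$ has degree $D$. Let $R$ be the number of edges at this stage. Each $v$ receives at least $D-kL\ge2$ new neighbors, so

$$2kL\le R\le kLD=D^2/(2c)\le m/c.$$

Next add a node, the *hub*, and join it to all the pendant nodes, of which there are at most $R\le m-R$. Attach further new nodes to the hub until it has degree $m-R$.

The resulting graph $G$ is simple and connected. It has exactly $m$ edges and $n=kL+1+m-R$ nodes. Thus

$$\tfrac34m\le(1-1/c)m\le m-R\le n\le m,$$

which gives $m\le(1+\eta)n$. The hub alone gives $\kappa\ge(m-R)^2/(2m)\ge m/4$. By Lemma 1,

$$\mu_0|S|^\alpha\ge\frac m{64}\left(\frac{|S|}m\right)^\alpha.\tag{6}$$

There are two cases.

**Case 1: $F$ contains $K_{w+1}$.** By (5), $B_U=W$. Since $n\le D^2$, Lemma 2 gives

$$\tilde e(T^*)\ge\frac{L^2}2\ge\frac n{8c^2k^2}.$$

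Since $n\ge3D^2/8\ge(kL)^2$, we have $|T^*|\le\sqrt n$ and $|T^*|/n\le1/L$. Lemma 1 and (4) give $\mu_0|T^*|^\alpha\le c_0nL^{-\alpha}\le n/(16c^2k^2)$. Hence

$$\mathrm{OPT}(G)\ge\frac{n^{1-\beta/2}}{16c^2k^2}.\tag{7}$$

**Case 2: $F$ has no $K_{w+1}$.** We claim that every $S\subseteq V$ satisfies

$$\tilde e(S)\le\min\{|S|,\ m/c\}.\tag{8}$$

First suppose that $S$ omits the hub. Let $T=S\cap U$, and let $j$ be the number of neighbors of the hub in $S$. Each of these has at most one neighbor other than the hub, and at most $R$ of them have one. Therefore

$$e(S)\le e(T)+\min\{j,m/c\},\qquad d(S)\ge D|T|+j.$$

By Lemma 2 and (5), $e(T)\le D^2|T|^2/(4m)$. It follows that

$$\tilde e(S)\le\min\{j,m/c\}-\frac{j^2}{4m},\tag{9}$$

which proves (8) for such $S$.

Now suppose that $S$ contains the hub. By (2), inequality (9) still holds, with $j$ now counting the neighbors of the hub outside $S$. If $j\ge m/4$, then $\tilde e(S)\le m/c-m/64<0$. If $j<m/4$, then $|S|\ge m-R-j\ge m/2$, while $\tilde e(S)\le m/c$. This proves (8).

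For nonempty $S$, combining (8) with (6) gives

$$\tilde e(S)\le|S|^\alpha(m/c)^{1-\alpha}=\frac m{c^{1-\alpha}}\left(\frac{|S|}m\right)^\alpha<\mu_0|S|^\alpha.$$

Hence $\mathrm{OPT}(G)<0$.

It remains to choose $L$. For part 1, take $L=(w-1)k^a$ for a sufficiently large constant integer $a$. Then (4) holds, $16c^2k^2\le n^\eta$, and $G$ is built in polynomial time. By (7), this is the required reduction.

For part 2, take $L=(w-1)2^{\lceil k^{3/4}\rceil}$. For large $k$, condition (4) holds and $\log^3n\ge k^{9/4}\ge16c^2k^2$. Since $n=2^{O(k^{3/4})}$, a polynomial-time algorithm would solve Clique on $k$-node graphs in time $2^{o(k)}$. ETH rules this out (Impagliazzo, Paturi, and Zane 2001). ∎

## Proof of the Matching Upper Bound (Theorem 2)

For a real symmetric $n\times n$ matrix $M$ with zero diagonal, let $\mathrm{SDP}(M)$ be the maximum of $\sum_{i,j}M_{ij}\langle v_i,v_j\rangle$ over unit vectors $v_1,\dots,v_n$. By (Charikar and Wirth 2004), there is an absolute integer constant $C_1$ such that

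$$\max_{x\in\{\pm1\}^n}x^TMx\le\mathrm{SDP}(M)\le C_1\log n\cdot\max_{x\in\{\pm1\}^n}x^TMx.\tag{10}$$

For rational $M$, the ellipsoid method computes $\mathrm{SDP}(M)$ to additive error 1 in polynomial time. This relaxation was applied to modularity, under degree restrictions, by (DasGupta and Desai 2013). The next theorem follows from it and Lemma 1, and shows that the exponent in Theorem 1 cannot be improved.

**Theorem 2 (Matching Upper Bound).** Fix $\alpha>0$, $0\le\beta<2$ and $z\ge0$. There is a constant $C$ such that Gap-TellTail($C(n\log n)^{1-\beta/2}$) is solvable in deterministic polynomial time on all simple graphs.

*Proof.* Let $M$ be $B$ with its diagonal set to zero. For $x=2\cdot\mathbf 1_S-\mathbf 1$, Eq. (2) gives

$$8\tilde e(S)=x^TMx-\kappa.$$

Let $\Lambda=C_1(8c_0+2)n\lceil\log n\rceil$. Compute $\mathrm{SDP}(M)$ to additive error 1, and accept if the result is at least $\Lambda+1$.

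Suppose the algorithm accepts. By (10), some $x\in\{\pm1\}^n$ has $x^TMx\ge(8c_0+2)n$. The corresponding set has $\tilde e(S)>c_0n\ge\mu_0|S|^\alpha$, so $\mathrm{OPT}(G)>0$.

Conversely, suppose $\mathrm{TellTail}(S)\ge(\Lambda+2)^{1-\beta/2}$. Since $\mu_0\ge0$ and $G$ is simple, $0<\tilde e(S)\le|S|^2$. Hence

$$\mathrm{TellTail}(S)\le\tilde e(S)/|S|^\beta\le\tilde e(S)^{1-\beta/2}.$$

Thus $\mathrm{SDP}(M)\ge8\tilde e(S)\ge\Lambda+2$, and the algorithm accepts. Finally, $\Lambda+2=O(n\log n)$. ∎

For $0<\alpha<1$ and $0\le\beta<2$, Theorems 1 and 2 locate the gap at which the problem becomes tractable to within a polylogarithmic factor, assuming ETH.

## A Background Graph over $\mathbb F_q$

Case 2 of Theorem 1 needs $\alpha<1$. To cover every $\alpha$, we will make all adjusted masses nonpositive in the no-case. For this we place the complement of $F[L]$ inside a graph of density about $1/w$ whose negative eigenvalues are small in magnitude.

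Dense graphs with unusually small negative eigenvalues are known from equiangular lines (de Caen 2000), and (Räty, Sudakov, and Tomon 2023) study how eigenvalues relate to the absence of dense subsets. The character sums below are of the kind used to construct mutually unbiased bases (Wootters and Fields 1989). We also need an explicit large subset on which both ends of the spectrum are controlled.

**Lemma 3.** Let $q$ be a power of the prime $w$, let $X=\mathbb F_q^3$, and let $P=\{(a,b,a^2):a,b\in\mathbb F_q\}$. In time polynomial in $q$, one can construct a symmetric $0/1$ matrix $Q$ indexed by $X$, with unit diagonal, such that $E=Q-J_X/w$ has these properties:

- **(a)** Every eigenvalue of $E$ is at least $-q$.
- **(b)** $E\mathbf 1_X=\theta\mathbf 1_X$ for some $\theta\ge0$.
- **(c)** $\|E_T\|\le3q$ for every $T\subseteq P$.

*Proof.* Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_w$ be the trace, and let $\psi(a)=\exp(2\pi i\operatorname{Tr}(a)/w)$. For $x\in X$, put $\varphi(x)=x_2x_3/x_1$ if $x_1\ne0$, and $\varphi(x)=0$ otherwise. Set $Q_{xy}=1$ exactly when $\operatorname{Tr}\varphi(x-y)=0$. As $\varphi(-x)=-\varphi(x)$ and $\varphi(0)=0$, the matrix $Q$ is symmetric with unit diagonal. By orthogonality of characters,

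$$E=\frac1w\sum_{t\in\mathbb F_w\setminus\{0\}}\Gamma_t,\qquad(\Gamma_t)_{xy}=\psi(t\varphi(x-y)).$$

Each $\Gamma_t$ is a Hermitian convolution matrix. Its eigenvalues are the sums $\sum_{x}\psi(t\varphi(x)+\xi\cdot x)$ for $\xi\in X$. The terms with $x_1=0$ contribute $q^2\,1\{\xi_2=\xi_3=0\}$. For $x_1\ne0$, summing over $x_2$ forces $x_3=-\xi_2x_1/t$ and leaves $q\,\psi(x_1(\xi_1-\xi_2\xi_3/t))$. The eigenvalue is therefore

$$q^2\,1\{\xi_2=\xi_3=0\}+q^2\,1\{t\xi_1=\xi_2\xi_3\}-q.$$

This is at least $-q$, which proves (a). For $\xi=0$, which corresponds to the eigenvector $\mathbf 1_X$, it equals $2q^2-q$. This proves (b).

For (c), let $x=(a,b,a^2)$ and $y=(a',b',a'^2)$. If $a\ne a'$, then $\varphi(x-y)=(b-b')(a+a')$. Define a matrix on all of $P\times P$ by

$$(H_t)_{xy}=\psi\big(t(b-b')(a+a')\big)=\psi(tab)\,\psi\big(t(a'b-ab')\big)\,\psi(-ta'b').$$

The rows of the middle factor are the $q^2$ distinct characters of $\mathbb F_q^2$. The outer factors act as diagonal unitary matrices. Hence $\|H_t\|=q$.

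The difference $(\Gamma_t)_P-H_t$ vanishes unless $a=a'$. It is thus block diagonal, with $q\times q$ blocks whose entries have modulus at most 2, so its norm is at most $2q$. This gives $\|E_P\|\le3q$, and the same bound holds for every principal submatrix. ∎

## Proof of NP-Completeness for All $\alpha>0$ (Theorem 3)

**Theorem 3 (Hardness at Modularity Zero).** Fix $\alpha>0$, $\beta\ge0$, $z\ge0$ and $\eta>0$. On connected simple graphs, it is NP-hard to distinguish the following:

- **yes:** some $S$ with $|S|\le n^{3/4+\eta}$ has $\tilde e(S)\ge n^{1-\eta}$ and $\mathrm{TellTail}(S)\ge n^{1-3\beta/4-\eta}$;
- **no:** $\tilde e(S)\le0$ for every $S$, and hence $\mathrm{OPT}(G)\le0$.

If $\alpha$ and $z$ are rational, TellTailProb is NP-complete on connected simple graphs.

As in (DasGupta and Desai 2013) and (Dinh, Li, and Thai 2015), the hard instances are nearly complete. Here most nodes are adjacent to all others. They supply a negative term that absorbs the error of the background graph.

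*Proof.* Let $q$ be the least power of $w$ with $q\ge k^a$, for a sufficiently large constant integer $a$. Then $q\le k^{a+1}$, and we may assume

$$q\ge1360k^3,\qquad q^\alpha\ge5120c_0k^3.\tag{11}$$

Take $X$, $P$, $Q$ and $E$ from Lemma 3. Let $L=\lfloor q^2/k\rfloor\ge q^2/(2k)$, and identify $U$ with a subset of $P$. Let $V\supseteq X$ have $n=160kq^4$ nodes. Two distinct nodes $x,y$ are joined according to these rules:

- If both lie in $U$, they are adjacent exactly when they are adjacent in $F[L]$.
- If both lie in $X$ but not both in $U$, they are adjacent exactly when $Q_{xy}=0$.
- If at least one lies outside $X$, they are adjacent.

This graph $G$ is simple, connected and constructible in polynomial time. Every degree is at least $n-q^3$, so $2m\ge n^2/2$.

Let $\bar A=J-I-A$ be the adjacency matrix of the complement of $G$. It is supported on $X\times X$. The matrix $\bar A+I_X$ equals $J_U/w-W$ on $U\times U$, and equals $Q$ elsewhere on $X\times X$. Therefore

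$$\bar A=\frac1wJ_X+Z-W,\qquad Z=E-E_U-I_X.\tag{12}$$

By Lemma 3(a) and (c), $-y^TZy\le5q\|y_X\|^2$ for every real vector $y$.

Given $S\subseteq V$, put $p=|S|/n$, $y=\mathbf 1_S-p\mathbf 1$, $h=|S\cap X|$ and $T=S\cap U$. We have $\mathbf 1^Ty=0$, $\|y\|^2=np(1-p)$ and $d=(n-1)\mathbf 1-\bar A\mathbf 1$. Substituting into (2):

$$2\tilde e(S)=-np(1-p)-y^T\bar Ay-\frac{(\mathbf 1^T\bar Ay)^2}{2m}.\tag{13}$$

By (12) and direct expansion:

$$-y^T\bar Ay=-\frac{(h-pq^3)^2}w-y^TZy+y^TWy,\tag{14}$$

$$y^TWy=\mathbf 1_T^TW\mathbf 1_T-2p\,\mathbf 1_U^TW\mathbf 1_T+p^2\,\mathbf 1_U^TW\mathbf 1_U.$$

Since $|U|\le q^2$ and the entries of $W$ lie in $[-1,1]$, the last identity gives

$$\big|y^TWy-\mathbf 1_T^TW\mathbf 1_T\big|\le3pq^4.\tag{15}$$

**Case 1: $F$ contains $K_{w+1}$.** Take $T^*$ from Lemma 2. Let $h=|T^*|\le q^2$ and $p=h/q^3\le1/q$. Form $S$ from $T^*$ by adding $p(n-q^3)$ nodes outside $X$. This number is an integer, because $q^3$ divides $n$. Then $|S|=pn$ and $S\cap X=T^*$.

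The first term of (14) vanishes. Also $\|y_X\|^2=h(1-p)\le q^2$ and $\sum_{x\in X}|y_x|=2h(1-p)\le2q^2$. By Lemma 3(b) and (c),

$$y^TEy=\mathbf 1_{T^*}^TE\mathbf 1_{T^*}-p\theta h\le3q^3,\qquad|y^TE_Uy|\le3q^3.$$

Hence $y^TZy\le6q^3$. The other terms of (13) and (14) satisfy

$$y^TWy\ge L^2-3q^3,\qquad np(1-p)\le160kq^3,\qquad\frac{(\mathbf 1^T\bar Ay)^2}{2m}\le\frac{(q^3\cdot2q^2)^2}{n^2/2}\le q^3.$$

Combining these bounds with (11):

$$2\tilde e(S)\ge\frac{q^4}{4k^2}-170kq^3\ge\frac{q^4}{8k^2}.$$

Thus $\tilde e(S)\ge n/(2560k^3)$, while $|S|\le n/q=(160k)^{1/4}n^{3/4}$. By Lemma 1 and (11), $\mu_0|S|^\alpha\le c_0nq^{-\alpha}\le n/(5120k^3)$. Therefore

$$\mathrm{TellTail}(S)\ge\frac{n^{1-3\beta/4}}{5120k^3(160k)^{\beta/4}}.$$

Since $n\ge k^{4a}$, all three bounds of the yes-case hold when $a$ is large enough.

**Case 2: $F$ has no $K_{w+1}$.** Let $S$ be arbitrary. By (2), we may assume $p\le1/2$, so that $np(1-p)\ge80kpq^4$. By (13), it suffices to show

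$$-y^T\bar Ay\le80kpq^4.\tag{16}$$

Lemma 2 and (15) give $y^TWy\le3pq^4$. Also $\|y_X\|^2\le h+pq^3$. So (14) gives

$$-y^T\bar Ay\le-\frac{(h-pq^3)^2}w+5q(h+pq^3)+3pq^4.\tag{17}$$

Three ranges of $h$ cover all possibilities.

- If $h\le40wq$, we use the nonnegativity of the entries of $\bar A$ directly: $-y^T\bar Ay\le2p\,\mathbf 1^T\bar A\mathbf 1_S\le2phq^3\le80kpq^4$.
- If $h\le2pq^3$, the right side of (17) is at most $18pq^4$.
- If $h>40wq$ and $h>2pq^3$, then $(h-pq^3)^2/w\ge h^2/(4w)\ge10qh\ge5q(h+pq^3)$. The right side of (17) is then at most $3pq^4$.

This proves (16), so $\tilde e(S)\le0$, and the reduction is correct.

Finally, we check membership in NP when $z$ is rational and $\alpha=u/v$ for positive integers $u,v$. A nonempty set $S$ has positive score exactly when $\tilde e(S)>0$ and

$$\tilde e(S)^vs^u>|S|^u\left(\mathbb EY+z\sqrt{\operatorname{Var}Y}\right)^v.$$

By (3), both moments are rationals computable in polynomial time. The right side has the form $r_1+r_2\sqrt{\operatorname{Var}Y}$, with nonnegative rationals $r_1,r_2$ of polynomial length. A sign check and one squaring decide the inequality exactly. ∎

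The hardness proof uses (1) only through $0\le\mu_0=O(n^{1-\alpha})$, so it applies to any estimator with this property. The exponent in $\tilde e(S)\ge n^{1-\eta}$ is optimal unless P = NP, by Theorem 2 with $\beta=0$ and Lemma 1.

## Proof that Large Degrees Are Necessary (Theorem 4)

Both constructions have a node of degree $\Omega(n)$. Without isolated nodes, this cannot be avoided. The mass bound below is in the spirit of the modularity lower bounds of (Ostroumova Prokhorenkova, Prałat, and Raigorodskii 2017). The random merging step is as in (DasGupta and Desai 2013).

**Theorem 4 (Large Degrees).** Fix $\alpha>0$ and $z\ge0$. There is $\delta>0$ such that $\mathrm{OPT}(G)>0$ for every simple graph $G$ with no isolated nodes and maximum degree at most $\delta n$.

*Proof.* Let each node $v$ choose a uniformly random neighbor $f(v)$, and declare each node a center with probability $1/2$, all independently. Start from singleton classes. Whenever $v$ is not a center and $f(v)$ is a center, move $v$ to the class of $f(v)$. Each move puts a distinct edge inside a class, so the expected number of such edges is at least $n/4$.

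If $u$ is not moved, its class has degree sum at most $d_u+Y_u$, where $Y_u=\sum_{v:f(v)=u}d_v$. We have $\mathbb EY_u=d_u$ and $\operatorname{Var}Y_u\le\sum_{v\sim u}d_v$. Hence

$$\sum_u\mathbb E(d_u+Y_u)^2\le5\sum_ud_u^2=10m\kappa.$$

So some outcome has classes $V_1,\dots,V_r$ with $\sum_i\tilde e(V_i)\ge n/4-5\kappa/2$.

Include each class in $S$ independently with probability $1/2$. By (2) with $p=1/2$, we have $\mathbb E\,\tilde e(S)=\frac14\sum_i\tilde e(V_i)$. Since $\kappa\le\delta n$, Lemma 1 shows that some $S$ satisfies

$$\tilde e(S)-\mu_0|S|^\alpha\ge\left(\tfrac1{16}-\tfrac58\delta-c_0\sqrt\delta\right)n.$$

This is positive when $\delta$ is small enough. ∎

## References

Brandes, U.; Delling, D.; Gaertler, M.; Görke, R.; Hoefer, M.; Nikoloski, Z.; and Wagner, D. 2007. On finding graph clusterings with maximum modularity. In *WG*, 121–132.

Charikar, M., and Wirth, A. 2004. Maximizing quadratic programs: Extending Grothendieck's inequality. In *FOCS*, 54–60.

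DasGupta, B., and Desai, D. 2013. On the complexity of Newman's community finding approach for biological and social networks. *Journal of Computer and System Sciences* 79(1):50–67.

de Caen, D. 2000. Large equiangular sets of lines in Euclidean space. *Electronic Journal of Combinatorics* 7:R55.

Dinh, T. N.; Li, X.; and Thai, M. T. 2015. Network clustering via maximizing modularity: Approximation algorithms and theoretical limits. In *ICDM*, 101–110.

Hooi, B.; Shin, K.; Lamba, H.; and Faloutsos, C. 2020. TellTail: Fast scoring and detection of dense subgraphs. In *AAAI*, volume 34. With supplement.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63(4):512–530.

Karp, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103.

McDiarmid, C., and Skerman, F. 2026. On graphs with modularity zero or near-zero. *Electronic Journal of Combinatorics* 33(3):P3.51.

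Motzkin, T. S., and Straus, E. G. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17:533–540.

Ostroumova Prokhorenkova, L.; Prałat, P.; and Raigorodskii, A. 2017. Modularity of complex networks models. arXiv:1701.03141.

Räty, E.; Sudakov, B.; and Tomon, I. 2023. Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv preprint.

Turán, P. 1941. On an extremal problem in graph theory (in Hungarian). *Matematikai és Fizikai Lapok* 48:436–452.

Wootters, W. K., and Fields, B. D. 1989. Optimal state-determination by mutually unbiased measurements. *Annals of Physics* 191(2):363–381.
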